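\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of Deterministic Auctions With Common Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $m$ goods are sold to $n$ unit-demand buyers, each of whom observes one nonnegative signal per good. Valuations are linear, with coefficient $1$ on the buyer's own signal. Ciupan constructed an efficient ex post auction when $n\geq m$ and each buyer's signals have one and the same effect, smaller than $1$, on all rivals and all goods. We determine what deterministic auctions lose when these cross effects range over an interval $[\alpha,\beta]\subset[0,1)$. If $\alpha>0$ and $n\geq m\to\infty$, the best worst-case ratio of optimal to achieved welfare tends to exactly $\beta/\alpha$, and treating all cross effects as equal attains it. If $\alpha=0$ and $m\geq n$, the ratio is at least $1+\beta\lfloor n/2\rfloor$, even when each valuation involves at most one rival's signal. For $m\geq n$ and valuations whose cross effects sum to at most $1$, a new auction shows that the best ratio is $n/2+O(n^{5/6})$. Finally, with equal positive cross effects and sufficiently many more goods than buyers, we prove a lower bound that tends to $2$ as $n$ grows.
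\end{abstract}

\maketitle

\section{Introduction}

Let $N$ be a set of $n$ buyers and $M$ a set of $m$ goods. For each good $K$, buyer $i$ privately observes a signal $s_{iK}\in[0,1]$. Write $s_i$ for her vector of signals, $s$ for the whole profile, and $s_{-i}$ for the signals of the others. Her valuation of $K$ is
\begin{equation}\label{val}
v_{iK}(s)=s_{iK}+c_{iK}(s_{-i}),\qquad c_{iK}(s_{-i})=\sum_{j\neq i}a_{ijK}\,s_{jK}.
\end{equation}
The \emph{cross effects} $a_{ijK}\in[0,1)$ are known to everyone, including the designer. The inequality $a_{ijK}<1$ is the single-crossing condition: a signal matters more to its owner than to any rival. Buyers have unit demand, so a set of goods is worth as much as its best element. Utility is valuation minus payment.

Ciupan \cite{Ciupan} gave an efficient auction for the case in which $n\geq m$ and $a_{ijK}$ depends only on $j$. Two examples show what this assumption means.

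\emph{Example 1.} Two collectors bid for two paintings $A$ and $B$. For both paintings,
\[
v_{1K}=s_{1K}+\tfrac12 s_{2K},\qquad v_{2K}=s_{2K}+\tfrac13 s_{1K}.
\]
This example is from \cite{Ciupan}, and it has an efficient auction.

\emph{Example 2.} Now attach the same two numbers to the paintings. A second opinion is more informative about $A$ than about $B$, so that for $\{i,j\}=\{1,2\}$,
\[
v_{iA}=s_{iA}+\tfrac12 s_{jA},\qquad v_{iB}=s_{iB}+\tfrac13 s_{jB}.
\]
We will see that a deterministic auction can guarantee exactly $8/9$ of the optimal welfare here. In large markets built from these two coefficients, the guarantee falls to $2/3$.

An \emph{auction} assigns an allocation and payments to every reported profile. It is \emph{truthful} if, at every profile, no buyer gains by misreporting when the others report truthfully. By the revelation principle, this covers every mechanism played in a pure ex post equilibrium, which is the solution concept of \cite{Ciupan}. We call an auction \emph{deterministic} if its allocation is nonrandom outside a set of profiles of Lebesgue measure zero. Random tie-breaking, as in \cite{Ciupan}, is therefore allowed. The auctions we construct use no randomness at all.

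We may assume that every allocation is a \emph{matching}, that is, a set of pairs $(i,K)$ in which no buyer and no good appears twice. Indeed, we can replace each bundle by its best good at the reported profile. This preserves welfare and truthful utilities, and it does not raise the utility of any misreport.

Let $W(s)$ be the total (expected) valuation of the matching that the auction selects, and let $\OPT(s)$ be the largest total valuation of any matching. The \emph{ratio} of the auction is the infimum of the numbers $t$ such that $\OPT(s)\leq t\,W(s)$ for all $s$. An efficient auction has ratio $1$. For $0\leq\alpha\leq\beta<1$, put
\begin{equation}
R(x)=\frac{1+\beta x}{1+\alpha x}\qquad(x\geq0).
\end{equation}
This function is nondecreasing. Let $\rho(n,m,\alpha,\beta)$ be the supremum, over all arrays of cross effects in $[\alpha,\beta]$, of the infimum of the ratios of truthful deterministic auctions for that array. We prove three results.

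\begin{enumerate}
\item If $n\geq m\geq2$, then
\[
R(\lfloor m/2\rfloor)\leq\rho(n,m,\alpha,\beta)\leq R(n-1).
\]
For $\alpha>0$, both sides tend to $\beta/\alpha$ as $m\to\infty$. The upper bound uses the allocation rule of \cite{Ciupan} as if all cross effects were equal. In the worst case, then, a large market gains nothing from knowing that they differ. For $\alpha=0<\beta$ and $n=m$, the ratio grows linearly in $n$.

\item Suppose that $\sum_{j\neq i}a_{ijK}\leq1$ for all $i$ and $K$. There is a truthful deterministic auction with ratio at most $n/2+O(n^{5/6})$. When $m\geq n$, no guarantee below $1+\lfloor n/2\rfloor$ holds for this whole class.

\item Suppose that all cross effects equal $\beta>0$ and that $m$ is large enough in terms of $n\geq 2$. Then every truthful deterministic auction has ratio at least $(1+\beta(n-1))/(1+\beta\lfloor(n-1)/2\rfloor)$. This limits the extension to more goods than buyers proposed at the end of \cite{Ciupan}.
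\end{enumerate}

The lower bounds place no restriction on payments and do not assume individual rationality.

Section 2 reviews earlier work and proves the upper bound in (1). Section 3 contains the main lower bound. Sections 4 and 5 prove (2) and (3).

\section{Common values and equal cross effects}

With private values, the Vickrey--Clarke--Groves (VCG) mechanism is efficient \cite{Vickrey,Clarke,Groves}. Dasgupta and Maskin \cite{DM} obtained efficiency with common values and one-dimensional signals under single-crossing conditions. With multidimensional signals, Jehiel and Moldovanu \cite{JM} showed that efficiency is generically impossible in a linear model. Ciupan's valuations are among the exceptions, and \cite[Lemma 4.2]{Ciupan} shows for two buyers and two goods that efficiency requires cross effects that do not depend on the good. These results do not say how much welfare is lost when efficiency fails.

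The closest quantitative work is by Eden, Feldman, Fiat, Goldner and Karlin \cite{EFFGK}. Their random sampling VCG auction (Theorem 5.1) has ratio at most $4$ in expectation for separable valuations that are submodular over signals, which include linear ones. It sells to a random half of the buyers and uses the signals of the other half. For unit demand with single crossing, their Appendix A rules out full efficiency through examples with two buyers and two goods. Their Theorem B.1 gives a deterministic lower bound of $n-1$ under single crossing, for a general downward-closed constraint on the set of winners. Feldman \cite{Feldman} extends that bound to approximate single crossing and determines several optimal ratios for one good. For one good, an unbounded deterministic loss is known without single crossing \cite{EFFG}, whereas with single crossing there is no loss.

We know of no earlier lower bound that grows with $n$ for unit demand and linear single-crossing valuations. Combined with \cite{EFFGK}, ours separates deterministic from randomized auctions by a factor of order $n$ in this setting.

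We begin with an auction whose allocation ignores the cross effects. The \emph{weight} of a matching $\mu$ is $\sum_{(i,K)\in\mu}s_{iK}$. Give the pairs in $N\times M$ distinct positive integer labels $e(i,K)$. The \emph{best} matching in a family is the one of largest weight, with ties broken in favor of the largest $\sum_{(i,K)\in\mu}2^{e(i,K)}$. Adding the same pair to two matchings does not change which of them is better.

Fix an integer $k\geq1$. Let $\nu(s)$ be the best matching with at most $k$ pairs, and let $H=H(s)$ be its weight. Let $H_{-i}$ be the largest weight of such a matching that omits buyer $i$. It depends only on $s_{-i}$. Put
\begin{equation}
u_i=H-H_{-i},\qquad U=\sum_{i\in N}u_i.
\end{equation}
\emph{Auction 1}, with limit $k$, is the following.

\begin{enumerate}
\item \emph{Bidding.} The buyers report a profile $s$.
\item \emph{Allocation.} The goods are assigned according to $\nu(s)$.
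\item \emph{Payment.} A buyer $i$ who receives $K$ pays $v_{iK}(s)-u_i$. The others pay nothing.
\end{enumerate}

This is VCG applied to the buyers' own signals, with an extra charge of $c_{iK}$. If $k=n\geq m$ and all cross effects are equal, its allocation rule is that of \cite[Section 4]{Ciupan}, up to ties.

\begin{lemma}\label{vcg}
Auction 1 is truthful, and a truthful buyer $i$ has utility $u_i\geq0$. Moreover, $u_i=0$ if $i$ is unmatched, and $u_i\leq s_{iK}$ if $(i,K)\in\nu(s)$. In particular, payments are nonnegative and $U\leq H$.
\end{lemma}

\begin{proof}
Clearly $H_{-i}\leq H$, with equality if $\nu(s)$ omits $i$. If $(i,K)\in\nu(s)$, deleting this pair gives $H_{-i}\geq H-s_{iK}$. It remains to check truthfulness. A report that leaves $i$ unmatched gives her utility $0\leq u_i$. A report $t_i$ that wins $K$ gives her
\[
\bigl(s_{iK}-t_{iK}+H(t_i,s_{-i})\bigr)-H_{-i}.
\]
The term in parentheses is the weight of $\nu(t_i,s_{-i})$ at the true profile, so it is at most $H(s)$.
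\end{proof}

\begin{theorem}\label{upper}
Let all cross effects lie in $[\alpha,\beta]$, and take $k=n$. Auction 1 has ratio at most $1+\beta(n-1)$. If $n\geq m$, it has ratio at most $R(n-1)$.
\end{theorem}

\begin{proof}
We may assume $H>0$, since otherwise all signals vanish. Choose a set $M'$ of $\min(n,m)$ goods containing those used by a welfare-maximizing matching. Let $T=\sum_{i\in N,\,K\in M'}s_{iK}$. The set $N\times M'$ splits into $n$ matchings, so $T\leq nH$. Since $v_{iK}\leq(1-\beta)s_{iK}+\beta\sum_{j}s_{jK}$, we have
\[
\OPT\leq(1-\beta)H+\beta T.
\]
Together with $W\geq H$, this proves the first claim.

If $n\geq m$, then $M'=M$ and $T\geq H$. The matching $\nu(s)$ assigns every good, because adding a pair always makes a matching better. Hence $W\geq(1-\alpha)H+\alpha T$, and $\OPT/W\leq R(T/H-1)\leq R(n-1)$.
\end{proof}

\section{Common values and unequal cross effects}

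To improve on Auction 1, an auction must use one buyer's signals to steer another buyer to a particular good. We show that two buyers cannot steer each other to the same good. We then construct valuations for which every pair of buyers needs to do so.

Forcing two buyers to win the same good by raising both of their signals is a standard argument for a single good \cite{EFFG,Feldman}. With several goods it requires strict preferences, as in the strong monotonicity of Lavi, Mu'alem and Nisan \cite{LMN}, and our first lemma supplies them. The idea of attaching goods to pairs of buyers and then finding a bad star comes from the work of Christodoulou, Koutsoupias and Kov\'acs on truthful scheduling \cite{CKK}.

Fix a truthful deterministic auction and a number $0<\delta<1$. For a \emph{base} $b\in[0,\delta)^{N\times M}$ and sets $S_1,\dots,S_n\subseteq M$, let $b[S_1,\dots,S_n]$ be the profile
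\begin{equation}\label{raised}
s_{iK}=\begin{cases}b_{iK}+1-\delta&\text{if }K\in S_i,\\ b_{iK}&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{base}
There is a base $b$ such that the allocation is nonrandom at all profiles \eqref{raised} and the following holds. If $S_i=\emptyset$ and buyer $i$ receives the good $K$ at $b[S_1,\dots,S_n]$, then she still receives $K$ when $S_i$ is replaced by any set containing $K$.
\end{lemma}

\begin{proof}
Take an integer $L>n2^{nm}(m+1)^2$. For $\theta\in[0,\delta/L)^{N\times M}$, consider the grid of bases
\[
B=\theta+\frac{\delta}{L}\{0,1,\dots,L-1\}^{N\times M}.
\]
The profiles \eqref{raised} with $b\in B$ form a finite product set $G=G_1\times\dots\times G_n$, which is the translate by $\theta$ of a fixed finite set. For almost every $\theta$, the set $G$ avoids the null set on which the auction randomizes. Fix such a $\theta$.

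Fix $i$ and $s_{-i}\in\prod_{j\neq i}G_j$. Write $\bot$ for receiving nothing, and set $s_{i\bot}=b_{i\bot}=c_{i\bot}=0$. Let $O\subseteq M\cup\{\bot\}$ be the set of outcomes that $i$ obtains from reports in $G_i$. Two reports in $G_i$ with the same outcome have the same expected payment, since otherwise the type that pays more would imitate the other. For $K\in O$, let $p(K)$ be this payment minus $c_{iK}(s_{-i})$. By truthfulness, every type $s_i\in G_i$ receives an outcome that maximizes
\begin{equation}\label{menu}
s_{iK}-p(K)\qquad\text{over }K\in O.
\end{equation}
Both $O$ and $p$ are determined by $s_{-i}$.

Now draw $b$ uniformly from $B$. Fix a buyer $i$, sets $S_j$ for $j\neq i$, and distinct $K,K'\in M\cup\{\bot\}$. Conditioning on $b_{-i}$ determines $O$ and $p$. At least one of $K,K'$ is a good, and its coordinate in $b_i$ is uniform on $L$ values and independent of all other coordinates. Hence the event
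\[
K,K'\in O\quad\text{and}\quad b_{iK}-p(K)=b_{iK'}-p(K')
\]
has probability at most $1/L$. There are fewer than $L$ such events, so some $b\in B$ avoids all of them.

For this $b$, the maximizer in \eqref{menu} is unique whenever $S_i=\emptyset$. Suppose it is the good $K$, and replace $S_i$ by a set containing $K$. The quantity in \eqref{menu} rises by $1-\delta$ for $K$, and by at most $1-\delta$ for every other outcome. Thus $K$ remains the unique maximizer.
\end{proof}

Fix a base given by Lemma \ref{base}. Let $b[j;S]$ be the profile \eqref{raised} in which $S_j=S$ and all other sets are empty. For $i\neq j$, say that $j$ \emph{steers $i$ to $K$} if there is some set $S$ containing $K$ such that $i$ receives $K$ at $b[j;S]$.

\begin{lemma}\label{steer}
If $j$ steers $i$ to $K$, then $i$ does not steer $j$ to $K$.
\end{lemma}

\begin{proof}
Suppose that $i$ receives $K$ at $b[j;S]$ and $j$ receives $K$ at $b[i;S']$, where $K\in S\cap S'$. Consider the profile with $S_j=S$, $S_i=S'$ and all other sets empty. By Lemma \ref{base} applied to $i$, buyer $i$ receives $K$ there. By the same lemma applied to $j$, so does buyer $j$. This is not a matching.
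\end{proof}

Put $a_{jjK}=1$. Given $j$ and $S$, define the \emph{score} of a matching $\mu$ to be the sum of $a_{ijK}$ over the pairs $(i,K)\in\mu$ with $K\in S$.

\begin{lemma}\label{score}
Let $P,Q>0$. Suppose that for every $\delta$, with its base $b$, there are $j$ and $S$ such that some matching has score at least $P$, while the matching selected at $b[j;S]$ has score at most $Q$. Then the auction has ratio at least $P/Q$.
\end{lemma}

\begin{proof}
The base contributes between $0$ and $n\delta$ to each valuation. At $b[j;S]$ we therefore have $\OPT\geq(1-\delta)P$ and $W\leq Q+n^2\delta$. Let $\delta\to0$.
\end{proof}

We can now give the construction. Let $r=\min(n,m)\geq2$, and label $r$ of the buyers and $r$ of the goods by the residues modulo $r$. For $i\neq j$, set
\begin{equation}\label{latin}
a_{ijK}=\begin{cases}\beta&\text{if $i,j,K$ are all labeled and }K\equiv i+j\pmod r,\\ \alpha&\text{otherwise.}\end{cases}
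\end{equation}
Each valuation $v_{iK}$ contains at most one coefficient of the first kind. In particular, if $\alpha=0$, it involves the signal of at most one rival.

\begin{theorem}\label{main}
Let $0\leq\alpha\leq\beta<1$. For the cross effects \eqref{latin}, every truthful deterministic auction has ratio at least
\[
\frac{1+\beta\lfloor r/2\rfloor}{1+\alpha\lfloor r/2\rfloor}.
\]
\end{theorem}

\begin{proof}
Fix $\delta$ and its base. For distinct labeled buyers, draw an arrow from $j$ to $i$ if $j$ steers $i$ to the good $i+j$. By Lemma \ref{steer}, each pair carries at most one arrow. Some $j$ therefore has at most $(r-1)/2$ outgoing arrows. Choose a set $D$ of $d=\lfloor r/2\rfloor$ labeled buyers, other than $j$, that receive no arrow from $j$. Put
\[
S=\{i+j: i\in D\cup\{j\}\}.
\]
This set has $d+1$ goods. Giving the good $i+j$ to each $i\in D\cup\{j\}$ yields a matching of score $1+\beta d$.

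Now consider the matching selected at $b[j;S]$. Suppose that it gives a good $K\in S$ to a labeled buyer $i\neq j$ with $K=i+j$. Then $i\in D$ by the definition of $S$. But the set $S$ shows that $j$ steers $i$ to $i+j$, contrary to the choice of $D$. Hence every good of $S$ that goes to a buyer other than $j$ contributes $\alpha$ to the score. Buyer $j$ receives at most one good, which contributes at most $1$. The score is thus at most $1+\alpha d$, and Lemma \ref{score} applies.
\end{proof}

Theorems \ref{upper} and \ref{main} give our first result.

\begin{corollary}\label{limit}
If $n\geq m\geq2$, then $R(\lfloor m/2\rfloor)\leq\rho(n,m,\alpha,\beta)\leq R(n-1)$. In particular:
\begin{enumerate}
\item if $\alpha>0$, then $\rho(n,m,\alpha,\beta)\to\beta/\alpha$ as $m\to\infty$, uniformly in $n\geq m$;
\item $1+\beta\lfloor n/2\rfloor\leq\rho(n,n,0,\beta)\leq1+\beta(n-1)$;
\item $\rho(2,2,\alpha,\beta)=(1+\beta)/(1+\alpha)$.
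\end{enumerate}
\end{corollary}

Example 2 is the array \eqref{latin} with $r=2$, $\alpha=1/3$ and $\beta=1/2$, where $A$ has label $1$ and $B$ has label $0$. Suppose one collector has signals near $1$ for both paintings and the other has signals near $0$. Giving $A$ to the low collector and $B$ to the high one yields welfare near $3/2$. Every other allocation yields at most about $4/3$. By Lemma \ref{steer}, the auction makes the right choice for at most one of the two possible low collectors. Its ratio is therefore at least $9/8$, which Auction 1 attains.

\section{Common values and dominant own signals}

For $\alpha=0$, the bounds in Corollary \ref{limit}(2) differ by a factor of about $2$. The analysis of Auction 1 is not the cause. Take \eqref{latin} with $n=m$ and $\alpha=0$. Give buyer $j$ the signal $1-\delta$ on every good and the others the signal $0$, and then add $\delta$ to $s_{i,\,i+j+1}$ for every $i$. Auction 1 with $k=n$ gives the good $i+j+1$ to each $i$. As $\delta\to0$, we get $W\to1$ and $\OPT\to1+\beta(n-1)$.

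We now construct a better auction under the assumption
\begin{equation}\label{dom}
\sum_{j\neq i}a_{ijK}\leq1\qquad\text{for all }i\in N,\ K\in M.
\end{equation}
This says that a buyer's own signal counts at least as much as all the other signals together. The array \eqref{latin} with $\alpha=0$ satisfies it.

Lemma \ref{steer} permits steering in one direction for each pair of buyers, so we fix these directions in advance. Assume $n\geq3$ and number the buyers $1,\dots,n$. Say that $i$ \emph{follows} $j$ if $i-j$ is congruent modulo $n$ to an integer in $[1,n/2)$, or if $i-j=n/2$. Of any two buyers, exactly one follows the other. Each buyer has at most $n/2$ followers and follows at most $n/2$ buyers. Set
\begin{equation}\label{param}
k=\lceil n^{1/3}\rceil,\qquad \eps=\tfrac12 n^{-1/6},\qquad q=2k^2+2+\lceil4/\eps\rceil.
\end{equation}
In this section, $\nu$, $H$, $H_{-i}$, $u_i$ and $U$ refer to this value of $k$.

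The \emph{strength} of buyer $j$ is
\[
\lambda_j=\max_{\pi}\ \min_{(i,K)\in\pi}a_{ijK}\,s_{jK},
\]
where $\pi$ ranges over the matchings of exactly $q$ followers of $j$ to goods. Let $\pi_j$ be a maximizer, chosen by a fixed order. If no such matching exists, put $\lambda_j=0$ and $\pi_j=\emptyset$. Both $\lambda_j$ and $\pi_j$ depend only on $s_j$. Rank the buyers by decreasing strength, breaking ties by index.

Finally, let $V_i$ be the set of goods that $\nu(t_i,s_{-i})$ assigns to a buyer other than $i$ for at least one report $t_i$. This set depends only on $s_{-i}$.

\emph{Auction 2} is the following.

\begin{enumerate}
\item \emph{Bidding.} The buyers report a profile $s$.

\item \emph{Allocation.} For each buyer $i$, let $j$ and $l$ be the first and second buyers in the ranking of $N\setminus\{i\}$. Buyer $i$ is \emph{offered} the good $K$ if all of the following hold:
\begin{enumerate}
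\item $(i,K)\in\pi_j$ and $\lambda_j\geq\eps H_{-i}$;
\item $(j,K)\notin\pi_l$;
\item $K\notin V_i$.
\end{enumerate}
If $i$ is offered $K$ and $s_{iK}\geq u_i$, she receives $K$, and we say that she \emph{accepts}. Every other buyer receives what $\nu(s)$ assigns to her, if anything.

\item \emph{Payment.} A buyer $i$ who accepts $K$ pays $c_{iK}(s_{-i})$. Every other buyer pays as in Auction 1 with limit $k$.
\end{enumerate}

We first check that this auction is well-defined and truthful.

\begin{lemma}\label{feasible}
Auction 2 selects a matching. It is truthful, and its payments and truthful utilities are nonnegative.
\end{lemma}

\begin{proof}
By (a), each buyer is offered at most one good. By (c), a good offered to $i$ is not assigned by $\nu(s)$ to another buyer. It remains to show that no good is offered twice.

Let $j$ and $l$ be the first two buyers in the ranking of $N$. All offers to buyers other than $j$ come from the matching $\pi_j$, so they concern distinct goods. Suppose that $j$ is offered $K$. Then $(j,K)\in\pi_l$. By (b), no buyer outside $\{j,l\}$ is offered $K$. Also $j$ follows $l$, so $l$ does not follow $j$ and receives no offer. Thus the allocation is a matching.

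Whether $i$ receives an offer, and of which good, depends only on $s_{-i}$. If she has no offer, she faces Auction 1. If she is offered $K$, each report gives her either the offer, with utility $s_{iK}$, or an outcome of Auction 1, with utility at most $u_i$ by Lemma \ref{vcg}. Reporting truthfully gives her $\max(s_{iK},u_i)\geq0$. Payments are nonnegative by Lemma \ref{vcg} and because $c_{iK}\geq0$.
\end{proof}

A buyer who accepts an offer may leave a valuable good of $\nu(s)$ unsold. The next lemma bounds the damage.

\begin{lemma}\label{floor}
At every profile, Auction 2 has welfare $W\geq(1-\eps)U+\eps H$.
\end{lemma}

\begin{proof}
If nobody accepts an offer, then $W\geq H$, and the claim follows from $U\leq H$. In any case, each buyer $i$ obtains value at least $u_i$, by Lemma \ref{vcg} and the acceptance rule. If $i$ accepts $K$, then by (a) her value is at least
\[
s_{iK}+a_{ijK}s_{jK}\geq u_i+\lambda_j\geq u_i+\eps(H-u_i).
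\]
Hence $W\geq U+\eps(H-u_i)\geq(1-\eps)U+\eps H$.
\end{proof}

Next we show that one strong buyer causes many offers to be accepted.

\begin{lemma}\label{strong}
If $H>0$ and some buyer has strength at least $\eps H$, then $W\geq4H$.
\end{lemma}

\begin{proof}
At the profile $s$, consider the following matchings:
\begin{itemize}
\item $\nu(s)$;
\item the best matching $\nu'$ with at most $k-1$ pairs;
\item for each good $K$ used by $\nu'$, the best matching with at most $k-1$ pairs that omits $K$.
\end{itemize}
Together they contain at most $k+k(k-1)=k^2$ pairs. Let $X$ and $Y$ be the sets of buyers and goods that they use, so that $|X|,|Y|\leq k^2$. For \emph{every} good $K$, the best matching with at most $k-1$ pairs that omits $K$ is on this list, since it equals $\nu'$ when $\nu'$ omits $K$.

We claim that $V_i\subseteq Y$ for every $i\notin X$. Let $\mu=\nu(t_i,s_{-i})$ for some report $t_i$. Comparisons between matchings that omit $i$ do not depend on her report. If $\mu$ omits $i$, then $\mu=\nu(s)$, because each is the best matching with at most $k$ pairs that omits $i$. If $(i,K)\in\mu$, then $\mu\setminus\{(i,K)\}$ is the best matching with at most $k-1$ pairs that omits both $i$ and $K$. At $s$, the best matching with at most $k-1$ pairs that omits $K$ is on the list, so it omits $i$ as well, and the two coincide. In both cases the goods that $\mu$ gives to buyers other than $i$ lie in $Y$. This proves the claim.

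Let $j$ and $l$ be the first two buyers in the ranking of $N$. Since $\lambda_j\geq\eps H>0$, the matching $\pi_j$ has $q$ pairs. Discard those pairs $(i,K)$ for which $i\in X\cup\{l\}$, or $K\in Y$, or $(j,K)\in\pi_l$. At least $q-2k^2-2\geq4/\eps$ pairs remain. Each of them satisfies (a), (b) and (c). Its buyer is unmatched in $\nu(s)$, so she has $u_i=0$ and accepts. She obtains value at least $\lambda_j\geq\eps H$. Summing over these buyers gives $W\geq4H$.
\end{proof}

If no buyer is strong, we bound the optimal welfare instead.

\begin{lemma}\label{weak}
Assume \eqref{dom}. If every buyer has strength less than $\eps H$, then
\[
\OPT\leq\frac n2\,(U+\eps H)+\Delta H,\qquad\text{where }\ \Delta=2(k^2+k+q)+1+\frac{2n}{k}.
\]
\end{lemma}

\begin{proof}
For each $j$, let $\nu_j$ be the best matching with at most $k$ pairs that omits $j$. It equals $\nu(s)$ unless $j$ is matched in $\nu(s)$. Hence the set $E$ of goods used by the matchings $\nu_j$ has at most $k^2+k$ elements. We claim that
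\begin{equation}\label{row}
s_{jK}\leq u_j+H/k\qquad\text{for all }j\in N,\ K\notin E.
\end{equation}
To see this, delete the lightest pair of $\nu_j$ if it has $k$ pairs, and then add $(j,K)$. The result is a matching with at most $k$ pairs and weight at least $H_{-j}-H/k+s_{jK}$. This weight is at most $H$, which proves \eqref{row}.

Let $g$ be a buyer who maximizes $u_g$, and let $u'=\max_{j\neq g}u_j$. Then $u_g+u'\leq U$. Fix a welfare-maximizing matching. Call one of its pairs $(i,K)$ \emph{exceptional} if $K\in E$, or $i=g$, or $i$ follows $g$ and $a_{igK}s_{gK}\geq\eps H$. There are at most $q-1$ pairs of the last kind, because $\lambda_g<\eps H$. Every signal is at most $H$, so by \eqref{dom} every valuation is at most $2H$. The exceptional pairs therefore contribute at most $2(k^2+k+q)H$.

For every other pair $(i,K)$, inequalities \eqref{dom} and \eqref{row} give $s_{iK}\leq u_i+H/k$ and
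\[
c_{iK}\leq\begin{cases}\eps H+u'+H/k&\text{if $i$ follows $g$},\\ u_g+H/k&\text{if $g$ follows $i$}.\end{cases}
\]
Each case applies to at most $n/2$ buyers. These pairs thus contribute at most
\[
U+\frac{2n}{k}H+\frac n2\,(u_g+u'+\eps H).
\]
Adding the two contributions and using $u_g+u'\leq U\leq H$ proves the lemma.
\end{proof}

\begin{theorem}\label{half}
For every $n\geq3$, every $m$, and all cross effects in $[0,1)$ satisfying \eqref{dom}, Auction 2 is truthful and has ratio at most $n/2+O(n^{5/6})$, with an absolute implied constant. Conversely, let $m\geq n$ and $\beta\in[0,1)$. There are cross effects satisfying \eqref{dom} for which every truthful deterministic auction has ratio at least $1+\beta\lfloor n/2\rfloor$.
\end{theorem}

\begin{proof}
Truthfulness is Lemma \ref{feasible}. If $H=0$, then $\OPT=0$, so assume $H>0$. If some buyer has strength at least $\eps H$, then $W\geq4H$ by Lemma \ref{strong}. Every valuation is at most $2H$, so $\OPT\leq2nH\leq(n/2)W$.

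Otherwise Lemma \ref{weak} applies. Lemma \ref{floor} gives both $U+\eps H\leq W/(1-\eps)$ and $H\leq W/\eps$. Hence
\[
\OPT\leq\left(\frac{n}{2(1-\eps)}+\frac{\Delta}{\eps}\right)W.
\]
By \eqref{param} we have $\Delta=O(n^{2/3})$, so the factor in parentheses is $n/2+O(n^{5/6})$.

The converse is Theorem \ref{main} with $\alpha=0$.
\end{proof}

Letting $\beta\to1$, we conclude that for $m\geq n$ the best guarantee over the class \eqref{dom} is $n/2+O(n^{5/6})$.

\section{Common values and cross effects that do not depend on the good}

The array \eqref{latin} varies with both the buyer and the good. Lemma \ref{steer} also gives bounds when all goods have the same cross effects, provided there are enough goods.

\begin{lemma}\label{pigeon}
Let $C$ be a set of $h\geq2$ buyers, let $d=\lfloor(h-1)/2\rfloor$, and assume
\begin{equation}\label{many}
m>h(h-1)\binom{h-1}{d}.
\end{equation}
Fix a truthful deterministic auction and a base $b$ given by Lemma \ref{base}. There are a buyer $j\in C$ and a set $S$ of $h$ goods such that, at $b[j;S]$, at most $d$ buyers of $C\setminus\{j\}$ receive a good of $S$.
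\end{lemma}

\begin{proof}
Fix a good $K$. By Lemma \ref{steer} and averaging, some $j\in C$ steers at most $d$ other members of $C$ to $K$. Choose a $d$-element set $D\subseteq C\setminus\{j\}$ containing them, and label $K$ by $(j,D)$. There are $h\binom{h-1}{d}$ possible labels. By \eqref{many}, some label $(j,D)$ is shared by $h$ goods. Let $S$ be a set of $h$ such goods. A member of $C\setminus\{j\}$ who receives a good of $S$ at $b[j;S]$ is steered to it by $j$, and so belongs to $D$.
\end{proof}

\subsection{Goods outnumber buyers}

Here we keep all the assumptions that \cite{Ciupan} makes on valuations and drop only $n\geq m$.

\begin{theorem}\label{surplus}
Let all cross effects equal $\beta\in(0,1)$, let $n\geq2$, and let $m$ satisfy \eqref{many} with $h=n$. Every truthful deterministic auction has ratio at least
\[
\frac{1+\beta(n-1)}{1+\beta\lfloor(n-1)/2\rfloor}.
\]
This bound exceeds $1$, and it tends to $2$ as $n\to\infty$. For $n=2$ and every $m\geq3$, the best ratio is exactly $1+\beta$.
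\end{theorem}

\begin{proof}
Apply Lemma \ref{pigeon} with $C=N$. Any matching of all buyers to $S$ has score $1+\beta(n-1)$. The selected matching has score at most $1+\beta d$. Lemma \ref{score} gives the bound. For $n=2$, condition \eqref{many} reads $m>2$, and Theorem \ref{upper} supplies an auction with ratio at most $1+\beta$.
\end{proof}

For instance, take two collectors who each put weight $1/2$ on the other's signals. With two paintings, the auction of \cite{Ciupan} is efficient. With three, the best deterministic guarantee is $2/3$ of the optimal welfare.

\subsection{Cross effects vary only with the buyers}

The next bound holds for every $n\geq h$, and in particular when $n\geq m$. It shows that independence of the good is not by itself enough for efficiency.

\begin{theorem}
Let $C\subseteq N$, $h$, $d$ and $m$ be as in Lemma \ref{pigeon}, and let $0\leq\alpha<\beta<1$. For distinct buyers $i,j$, put $a_{ijK}=\beta$ if $i,j\in C$, and $a_{ijK}=\alpha$ otherwise. Every truthful deterministic auction has ratio at least
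\[
\frac{1+\beta(h-1)}{1+\beta d+\alpha(h-1-d)}.
\]
This bound exceeds $1$, and it tends to $2\beta/(\alpha+\beta)$ as $h\to\infty$.
\end{theorem}

\begin{proof}
Take $j$ and $S$ from Lemma \ref{pigeon}. Matching $C$ to $S$ gives score $1+\beta(h-1)$. In the selected matching, at most one of the $h$ goods of $S$ contributes $1$, at most $d$ contribute $\beta$, and the others contribute at most $\alpha$. Apply Lemma \ref{score}.
\end{proof}

\section{Conclusion}

For deterministic ex post auctions with linear valuations and $n\geq m\to\infty$, letting the cross effects range over $[\alpha,\beta]\subset(0,1)$ costs exactly the factor $\beta/\alpha$ in the worst case. The allocation rule of \cite{Ciupan} for equal cross effects attains this factor. When cross effects may vanish and $m\geq n$, the loss is linear in $n$, and under \eqref{dom} its leading term is $n/2$.

Three questions remain open here. Without \eqref{dom}, we have located the best ratio for $n=m$ only between $1+\lfloor n/2\rfloor$ and $n$. We have shown Theorem \ref{surplus} to be tight only for two buyers. Finally, we do not know whether the ratio can be unbounded when the cross effects do not depend on the good.

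\end{document}
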